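# Disjunctive Cuts of Bounded Complexity and Rank on the Elliptope Do Not Improve the Goemans–Williamson Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case strength of disjunctive cuts of bounded complexity and rank for the semidefinite relaxation of maximum cut. We allow every disjunction that is built from at most $k$ linear inequalities, with arbitrary real coefficients, and holds for all symmetric $\pm1$ matrices with unit diagonal. For any fixed $k$ and $t$, the worst-case ratio between the maximum cut and the bound obtained after $t$ rounds of all such cuts is exactly the Goemans–Williamson constant. No complexity assumption is needed. We first show that, for fixed $k$ and $\varepsilon>0$, these $t$ rounds are matched up to a factor $1-\varepsilon$ by $O(t)$ rounds of disjunctions on single variables. We then construct gap instances whose solutions remain positive semidefinite under any prescribed number of conditioning steps. We also prove that, for fixed $k$, a gap of 4% survives linearly many rounds. In particular, the split rank of the elliptope is linear in the order of its matrices.

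## 1 Introduction

Let $\mathbb{E}$ be the *elliptope*, the set of positive semidefinite matrices with unit diagonal whose rows and columns are indexed by $\{0,1,\dots,n\}$. A *sign matrix* is a symmetric $\pm1$ matrix with unit diagonal. The sign matrices in $\mathbb{E}$ are the matrices $xx^\top$ with $x\in\{\pm1\}^{n+1}$, and their convex hull is the cut polytope $\mathbb{P}$. A *disjunction of complexity $k$* is a set

$$\mathbb{D}=\bigcup_{J\in\mathcal{J}}\{X:\ \langle C_\ell,X\rangle\ge c_\ell\ \ \forall \ell\in J\},\tag{1}$$

where $\mathcal J$ is a family of subsets of $\{1,\dots,k\}$. We call it *valid* if it contains every sign matrix. Our subject is the sequence of closures

$$\mathbb{C}_k^0:=\mathbb{E},\qquad \mathbb{C}_k^{t+1}:=\bigcap_{\mathbb{D}}\operatorname{conv}(\mathbb{C}_k^t\cap\mathbb{D}),\tag{2}$$

where $\mathbb{D}$ ranges over all valid disjunctions of complexity $k$. Neither the coefficients nor the supports of the matrices $C_\ell$ are restricted. One round with $k=2$ already includes all Chvátal–Gomory, split, hypermetric and gap inequalities. Larger values of $k$ add multi-branch split cuts and multi-row knapsack cuts.

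General-purpose cuts for integer conic programs were developed by Çezik and Iyengar [8]; see [11] for the semidefinite case. Yıldız and Kılınç-Karzan [31] found explicit convex inequalities for two-term disjunctions on the positive semidefinite cone. They left cross-sections of the cone for future work, and singled out the elliptope and maximum cut as a target. The basic question there is whether disjunctive cuts improve the guarantee of the semidefinite bound, which by Goemans and Williamson [15] is

$$\alpha_{\rm GW}:=\min_{-1<\rho<0}\frac{2\arccos\rho}{\pi(1-\rho)}\approx0.87856 .$$

Earlier results do not answer this question. Khot and Vishnoi [20] showed that triangle inequalities do not improve $\alpha_{\rm GW}$. Khot and Saket [19] and Raghavendra and Steurer [28] extended this to all constraints on a bounded, or slowly growing, number of vertices. Disjunctive cuts escape these results in two ways. A disjunction can involve all the vertices. Moreover, it imposes positive semidefiniteness on each of its terms, whereas those relaxations impose it only on the unconditioned matrix. The recently announced NP-hardness of beating $\alpha_{\rm GW}$ [26] does not apply directly either, because the closures (2) are not known to be tractable. Even for polyhedra, separating split cuts is NP-hard [7].

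For linear relaxations, the closest work is that of Singh and Talwar [30], who showed that the integrality gap of maximum cut survives many rounds of Chvátal–Gomory cuts. We borrow from them the idea of perturbing a lift-and-project solution so that only cuts of small support matter. Chvátal–Gomory closures of covering and packing problems are approximated by small extended formulations in [5, 13, 23]. Linear rank bounds for strong families of cuts are known for certain polytopes without integer points [9, 14].

We prove that, for all fixed $k$ and $t$, the worst-case ratio of $\mathbb{C}_k^t$ on graphs with nonnegative weights is exactly $\alpha_{\rm GW}$ (Theorem 4.5). The proof goes through the lift-and-project closures of Balas, Ceria and Cornuéjols [3]:

$$\mathbb{L}^0:=\mathbb{E},\qquad \mathbb{L}^{s+1}:=\bigcap_{j=1}^n\operatorname{conv}\{X\in\mathbb{L}^s:\ X_{0j}\in\{\pm1\}\}.\tag{3}$$

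These use only $n$ disjunctions, all of them elementary in the sense of [31]. Theorem 3.3 gives, for each $k\ge2$ and $\varepsilon\in(0,1)$, an integer $m$ independent of $n$ and $t$ such that

$$(1-\varepsilon)\,\mathbb{L}^{mt}+\varepsilon I\ \subseteq\ \mathbb{C}_k^t\ \subseteq\ \mathbb{L}^t .\tag{4}$$

It then remains to prove that $\mathbb{L}^s$ has ratio $\alpha_{\rm GW}$ for each fixed $s$, which to our knowledge is also new. We use the graphs of [17, 20]. The sum-of-squares hierarchy closes the gap on these graphs in constant degree [10], so it matters that (4) requires only the much weaker closures (3).

Section 2 sets up the problem and collects two facts about quadratic polynomials. Section 3 proves (4). Section 4 constructs the integrality gaps, first for bounded rank and then for linear rank. Section 5 lists open questions.

## 2 Preliminaries

### 2.1 Notation and Terminology

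We write $[n]:=\{1,\dots,n\}$ and let $e_0,\dots,e_n$ be the unit vectors. The convex hull of the sign matrices is the cube $\mathbb{Q}$, so $\mathbb{P}\subseteq\mathbb{E}\subseteq\mathbb{Q}$. Expectation is denoted by $\mathbf{E}$.

A *graph* is a system of weights $w_{ij}\ge0$ on the pairs from $\{0,\dots,n\}$. We put

$$w(X):=\sum_{i<j}w_{ij}\frac{1-X_{ij}}2,\qquad w(\mathbb{K}):=\max_{X\in\mathbb{K}}w(X).$$

Thus $w(\mathbb{P})$ is the weight of a maximum cut.

For $T\subseteq[n]$ and $a\in\{\pm1\}^T$, the *substitution* of $a$ into a symmetric matrix $X$ is $X^a:=AXA^\top$. Here row $j$ of $A$ is $a_je_0^\top$ for $j\in T$, and $e_j^\top$ otherwise. When $X_{00}=1$, this means

$$X^a_{0j}=a_j,\qquad X^a_{ij}=a_ia_j,\qquad X^a_{jl}=a_jX_{0l}\qquad(i,j\in T,\ l\notin T),$$

and the other entries do not change. Substitution is linear and maps $\mathbb{E}$, $\mathbb{Q}$ and the set of sign matrices into themselves. Substitutions on disjoint sets satisfy $(X^a)^b=X^{(a,b)}$. We write $X^{j\to x}$ when $T=\{j\}$ and $a_j=x$.

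### 2.2 Disjunctions on the Elliptope

#### 2.2.1 The Basic Setup

We assume $k\ge2$ throughout. The disjunction $X_{0j}\ge1\vee -X_{0j}\ge1$ is valid, so

$$\mathbb{P}\subseteq\mathbb{C}_k^t\subseteq\mathbb{L}^t .\tag{5}$$

All these sets are compact and convex.

*Remark 2.1.* The closures (2) include the following cuts. Integrality refers to the variables $(1-X_{ij})/2$.

i. For $k=2$, all convex inequalities derived from a valid two-term disjunction. These include split cuts and the inequalities of [31] for such disjunctions.

ii. For $k=2r$, all $r$-branch split cuts and all cuts derived from a branching tree with $r$ splits.

iii. For $k=r+1$, every inequality $\langle A_0,X\rangle\ge a_0$ that holds for the sign matrices satisfying $r$ inequalities $\langle A_i,X\rangle\le a_i$ of the current relaxation. Indeed, for small $\delta>0$ the disjunction $\langle A_0,X\rangle\ge a_0\vee\bigvee_i\langle A_i,X\rangle\ge a_i+\delta$ is valid, and only its first term meets the relaxation.

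iv. For $k=2$, all gap inequalities [22], and hence all triangle and hypermetric inequalities. A gap inequality reads $\beta^\top X\beta\ge\Gamma^2$, where $\Gamma:=\min_{x\in\{\pm1\}^{n+1}}|\beta^\top x|$. It follows from the valid disjunction $|\beta^\top Xe_0|\ge\Gamma$, because $(\beta^\top Xe_0)^2\le\beta^\top X\beta$ on $\mathbb{E}$. ◇

*Remark 2.2.* Validity means that the disjunction follows from integrality alone. Some such requirement is necessary. If $\mathbb{D}$ only had to contain the matrices $xx^\top$, every facet of $\mathbb{P}$ would be a disjunction of complexity one. ◇

#### 2.2.2 Properties of Variable Disjunctions

**Lemma 2.1.** *Let $Y\in\mathbb{L}^s$.*

*i. If $T\subseteq[n]$ and $|T|\le s$, then $Y$ is a convex combination of matrices $Y'\in\mathbb{L}^{s-|T|}$ with $Y'_{0j}\in\{\pm1\}$ for all $j\in T$. In particular, $\mathbb{L}^n=\mathbb{P}$.*

*ii. $Y^{j\to x}\in\mathbb{L}^s$ for all $j\in[n]$ and $x\in\{\pm1\}$.*

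*iii. Multiplying the off-diagonal entries in row and column $0$ of $Y$ by a common factor in $[-1,1]$ gives a point of $\mathbb{L}^s$.*

*Proof.* For (i), apply (3) to the elements of $T$ in turn. An entry equal to $\pm1$ is extreme, so later decompositions preserve it. On $\mathbb{E}$, the equation $X_{0j}=\pm1$ forces row $j$ to equal $\pm$ row $0$, which gives the last claim.

We prove (ii) by induction on $s$, the case $s=0$ being clear. For $i\ne j$, apply the substitution to the decomposition of $Y$ with respect to $i$. For $i=j$, no decomposition is needed, since $Y^{j\to x}$ lies in $\mathbb{L}^{s-1}$ and has $(0,j)$ entry $x$.

Negating row and column $0$ preserves $\mathbb{E}$ and each disjunction in (3). It therefore preserves $\mathbb{L}^s$, and (iii) follows by convexity. □

### 2.3 Quadratic Polynomials in Random Signs

A random vector $a\in\{\pm1\}^T$ is *$\alpha$-random* if its coordinates are independent and each takes both values with probability at least $\alpha>0$. A *quadratic* is a polynomial of degree at most two.

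The first lemma allows us to discard a rare event without changing first and second moments. Its argument comes from Austrin and Håstad [1].

**Lemma 2.2.** *Let $a$ be $\alpha$-random, and let $\Omega\subseteq\{\pm1\}^T$ satisfy $\Pr[a\notin\Omega]<\alpha^2/324$. Then some distribution supported on $\Omega$ gives every quadratic the same mean as $a$ does.*

*Proof.* Otherwise, by separation, there is a quadratic $q$ with $\mathbf{E}q(a)=0$ and $q>0$ on $\Omega$. Hypercontractivity [25, Theorem 10.21] gives $\|q\|_4^2\le(9/\alpha)\|q\|_2^2$, and Hölder's inequality gives $\|q\|_2^3\le\|q\|_1\|q\|_4^2$. Hence

$$\frac{\alpha}{18}\|q\|_2\le\frac12\|q\|_1=\mathbf{E}\big[-q\,\mathbf 1_{q<0}\big]\le\|q\|_2\Pr[a\notin\Omega]^{1/2}.$$

Since $q\neq0$, this is a contradiction. □

A set $B\subseteq T$ is *pivotal* at $a$ for the inequality $g\ge c$ if changing $a$ inside $B$ can change the truth value of the inequality.

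**Lemma 2.3.** *Let $g$ be a quadratic and let $a$ be $\alpha$-random. Among $L$ disjoint sets of size at most $r$, the expected fraction that are pivotal at $a$ for $g\ge c$ is at most $2\alpha^{-r}L^{-1/4}$.*

*Proof.* By [12, Theorem 1.2], a quadratic inequality on $\{\pm1\}^L$ has on average at most $2L^{3/4}$ pivotal coordinates at a uniformly random point. We reduce to this statement by a device of Peres [27].

Sample the coordinates in each of the $L$ sets twice, and all other coordinates once. Let a uniform $\sigma\in\{\pm1\}^L$ select one of the two samples for each set. The selected vector is distributed as $a$. For fixed samples it is affine in $\sigma$, so $g$ is quadratic in $\sigma$. Flipping $\sigma_i$ amounts to resampling the $i$-th set. Therefore $\sum_i\pi_i\le2L^{3/4}$, where $\pi_i$ is the probability that this resampling changes the truth value. Finally, $\pi_i$ is at least $\alpha^r$ times the probability that the $i$-th set is pivotal. □

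## 3 Reducing General Disjunctions to Variable Disjunctions

### 3.1 Satisfying a Disjunction by Fixing Few Vertices

We show that random signs on a suitable bounded set of vertices move any point of $\mathbb{Q}$ into a given valid disjunction with high probability. We need two standard facts from linear algebra; see [2] and [4].

**Lemma 3.1.** *Let $(\lambda_j)_{j\in F}$ be a finite family in $\mathbb{R}^k$.*

*i. There is a set $J\subseteq F$ with $|J|\le k$, called a spanner, such that every member of the family is a combination of $(\lambda_j)_{j\in J}$ with coefficients in $[-1,1]$.*

*ii. For every $z\in[-1,1]^F$ there is $v\in\{\pm1\}^F$ such that $\sum_j(z_j-v_j)\lambda_j$ is a combination of at most $k$ members of the family with coefficients in $[-1,1]$.*

*Proof.* For (i), choose from the family a basis of its span with maximum volume, and apply Cramer's rule. For (ii), take a vertex of $\{z'\in[-1,1]^F:\sum z'_j\lambda_j=\sum z_j\lambda_j\}$. At most $k$ of its coordinates differ from $\pm1$. Round each of them to a nearest sign. □

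**Proposition 3.2.** *For all $k\ge2$, $\alpha\in(0,1/2]$ and $\eta>0$, there is an integer $m$, independent of $n$, with the following property. For every valid disjunction $\mathbb{D}$ of complexity $k$, there is $T\subseteq[n]$ with $|T|\le m$ such that*

$$\Pr[X^a\notin\mathbb{D}]\le\eta$$

*for every $X\in\mathbb{Q}$ and every $\alpha$-random $a\in\{\pm1\}^T$.*

*Proof.* After absorbing the diagonal terms into $c_\ell$, write the inequalities of $\mathbb{D}$ on $\mathbb{Q}$ as

$$\phi^\ell(X):=\sum_{i<j}\phi^\ell_{ij}X_{ij}\ge c_\ell .$$

Let $\phi_{ij}=\phi_{ji}\in\mathbb{R}^k$ have coordinates $\phi_{ij}^\ell$, and put $L:=\lceil(6k\alpha^{-k^2}/\eta)^4\rceil$.

*Step 1: the set $T$.* For each $\ell$ separately, choose disjoint pairs $\{i,j\}\subseteq[n]$ greedily, always taking an available pair with the largest $|\phi^\ell_{ij}|$. Stop after $kL$ pairs, or when no pair is available. Let $T_1$ be the union of all the chosen pairs, and put

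$$F:=[n]\setminus T_1,\qquad \tau_\ell:=\max\{|\phi^\ell_{ij}|:\ i,j\in F,\ i\neq j\},$$

where an empty maximum is zero. If $\tau_\ell>0$, then $kL$ pairs were chosen for $\ell$, and each has $|\phi^\ell_{ij}|\ge\tau_\ell$.

For each $b\in\{\pm1\}^{T_1}$, consider the vectors

$$\lambda_j:=\phi_{0j}+\sum_{i\in T_1}b_i\phi_{ij}\qquad(j\in F).$$

Remove a spanner from this family, then a spanner from what remains, and so on, $kL$ times. Empty spanners are allowed. Group them into $L$ disjoint *blocks of $b$*, each a union of $k$ spanners and hence of size at most $k^2$.

Let $T$ be the union of $T_1$ and the blocks of all $b$. It depends only on $\mathbb{D}$ and $L$, and

$$|T|\le m:=k^2L\,(2+4^{k^2L}).$$

Now fix $X\in\mathbb{Q}$, and let $g_\ell$ be the multilinear quadratic with $g_\ell(a)=\phi^\ell(X^a)$ for $a\in\{\pm1\}^T$.

*Step 2: rounding.* Let $a\in\{\pm1\}^T$, let $b$ be its restriction to $T_1$, and let $B$ be a block of $b$. We claim that there are a sign matrix $W$ and a vector $u\in[-1,1]^T$, equal to $a$ outside $B$, such that

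$$|\phi^\ell(W)-g_\ell(u)|\le k\tau_\ell\qquad\text{for all }\ell.\tag{6}$$

Extend any $u\in[-1,1]^T$ that equals $a$ outside $B$ by setting $u_l:=X_{0l}$ for $l\in[n]\setminus T$. Then $g=(g_\ell)_\ell$ satisfies

$$g(u)=\phi_*+\sum_{j\in F}u_j\lambda_j+\sum_{i<j,\ i,j\in F}z_{ij}(u)\,\phi_{ij}.\tag{7}$$

Here $\phi_*$ is the contribution of the pairs inside $T_1\cup\{0\}$. The number $z_{ij}(u)\in[-1,1]$ equals $X_{ij}$ if $i,j\notin T$, and $u_iu_j$ otherwise.

By Lemma 3.1(ii), there are signs $v_l$, for $l\in[n]\setminus T$, such that $\sum_l(X_{0l}-v_l)\lambda_l$ is a combination of at most $k$ of these $\lambda_l$ with coefficients in $[-1,1]$. Express each of them through a different one of the $k$ spanners in $B$. This gives

$$\sum_{l\in[n]\setminus T}(X_{0l}-v_l)\lambda_l=\sum_{j\in B}\theta_j\lambda_j,\qquad|\theta_j|\le1 .$$

For $j\in B$, choose $v_j\in\{\pm1\}$ and $u_j\in[-1,1]$ with $v_j-u_j=\theta_j$. For $j\in(F\cap T)\setminus B$, put $v_j:=a_j$. Then $\sum_{j\in F}v_j\lambda_j=\sum_{j\in F}u_j\lambda_j$.

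With $b_0:=1$, define $W_{ii'}:=b_ib_{i'}$ and $W_{ij}:=b_iv_j$ for $i,i'\in T_1\cup\{0\}$ and $j\in F$. These entries reproduce the first two terms of (7) exactly. Obtain the entries of $W$ on pairs inside $F$ by applying Lemma 3.1(ii) to the numbers $z_{ij}(u)$ and the vectors $\phi_{ij}$. The resulting error in coordinate $\ell$ is at most $k\tau_\ell$, which proves (6).

*Step 3: the probability of failure.* Suppose $X^a\notin\mathbb{D}$, and let $B$, $W$ and $u$ be as in Step 2. Since $W\in\mathbb{D}$, it follows from (1) that some inequality holds at $W$ and fails at $X^a$. For its index $\ell$,

$$g_\ell(a)<c_\ell\qquad\text{and}\qquad g_\ell(u)\ge c_\ell-k\tau_\ell .$$

By multilinearity, the second inequality also holds at some sign vector that equals $a$ outside $B$. As $B$ was an arbitrary block of $b$, one of the following events occurs:

- (A) $c_\ell-k\tau_\ell\le g_\ell(a)<c_\ell$ for some $\ell$;
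- (B) every block of $b$ is pivotal at $a$ for one of the $k$ inequalities $g_\ell\ge c_\ell-k\tau_\ell$.

Conditioning on $b$ and applying Lemma 2.3 gives $\Pr[\mathrm B]\le2k\alpha^{-k^2}L^{-1/4}$.

For (A), fix $\ell$ with $\tau_\ell>0$ and divide its $kL$ pairs into $L$ groups of $k$ pairs. Fix all coordinates outside one group. Independently for each pair $\{i,j\}$ in the group, take $a_i$ uniform and set $a_j=\operatorname{sign}(\phi^\ell_{ij})\,a_i$. Compare this with the distribution that sets $a_j=-\operatorname{sign}(\phi^\ell_{ij})\,a_i$ for every pair. The two means of $g_\ell$ differ by $2\sum|\phi^\ell_{ij}|\ge2k\tau_\ell$. Hence some change inside the group takes $g_\ell$ out of the interval in (A).

So when (A) holds for $\ell$, every group is pivotal for $g_\ell\ge c_\ell$ or for $g_\ell\ge c_\ell-k\tau_\ell$. The groups have size $2k\le k^2$. Lemma 2.3 and a sum over $\ell$ give $\Pr[\mathrm A]\le4k\alpha^{-k^2}L^{-1/4}$. By the choice of $L$, the two bounds add up to at most $\eta$. □

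### 3.2 Iterated Closures

The set $T$ in Proposition 3.2 does not depend on $X$. We may therefore first condition a lift-and-project solution on $T$, and then apply the proposition to each conditional matrix.

**Theorem 3.3.** *For every $k\ge2$ and $\varepsilon\in(0,1)$, there is an integer $m=m(k,\varepsilon)$ such that, for all $n$ and $t$,*

$$(1-\varepsilon)\,\mathbb{L}^{mt}+\varepsilon I\ \subseteq\ \mathbb{C}_k^t\ \subseteq\ \mathbb{L}^t .$$

*In particular, every graph satisfies $(1-\varepsilon)\,w(\mathbb{L}^{mt})\le w(\mathbb{C}_k^t)\le w(\mathbb{L}^t)$.*

*Proof.* The second inclusion is (5). For the first, put $\zeta:=\sqrt{1-\varepsilon}$, $\alpha:=(1-\zeta)/2$ and $\eta:=\alpha^2/325$, and take $m$ from Proposition 3.2. For $Y\in\mathbb{E}$, define

$$\widetilde Y:=DYD+I-D^2\in\mathbb{E},\qquad D:=\operatorname{Diag}(1,\zeta,\dots,\zeta).$$

Let

$$\mathbb{G}^s:=\operatorname{conv}\{\widetilde Y^{\,b}:\ Y\in\mathbb{L}^s,\ S\subseteq[n],\ b\in\{\pm1\}^S\}\subseteq\mathbb{E}.$$

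We claim that every valid disjunction $\mathbb{D}$ of complexity $k$ satisfies

$$\mathbb{G}^{s+m}\subseteq\operatorname{conv}(\mathbb{G}^s\cap\mathbb{D}).\tag{8}$$

Consider $\widetilde Y^{\,b}$ with $Y\in\mathbb{L}^{s+m}$ and $b\in\{\pm1\}^S$. The set $\mathbb{D}':=\{X:X^b\in\mathbb{D}\}$ is a valid disjunction of complexity $k$ that does not involve the rows and columns in $S$. Apply Proposition 3.2 to $\mathbb{D}'$ on the remaining indices, obtaining $T\subseteq[n]\setminus S$.

The map $Y\mapsto\widetilde Y^{\,b}$ is affine. By Lemma 2.1(i), it is therefore enough to treat matrices $Y\in\mathbb{L}^s$ with $Y_{0j}\in\{\pm1\}$ for all $j\in T$. Such a matrix satisfies $Y_{jl}=Y_{0j}Y_{0l}$ for $j\in T$ and all $l$.

Let $a\in\{\pm1\}^T$ have independent coordinates with $\mathbf{E}a_j=\zeta Y_{0j}$. This vector is $\alpha$-random. For distinct $i,j\in T$ and $l\in[n]\setminus T$,

$$\mathbf{E}a_j=\widetilde Y_{0j},\qquad \mathbf{E}a_ia_j=\zeta^2Y_{ij}=\widetilde Y_{ij},\qquad \mathbf{E}a_j\widetilde Y_{0l}=\zeta^2Y_{jl}=\widetilde Y_{jl}.$$

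Thus $\mathbf{E}\widetilde Y^{\,a}=\widetilde Y$. The entries of $\widetilde Y^{\,a}$ are quadratics in $a$, and $\Pr[\widetilde Y^{\,a}\notin\mathbb{D}']\le\eta$. By Lemma 2.2, $\widetilde Y$ is a convex combination of matrices $\widetilde Y^{\,a}$ that lie in $\mathbb{D}'$. Substituting $b$ expresses $\widetilde Y^{\,b}$ as a convex combination of matrices $\widetilde Y^{(a,b)}\in\mathbb{G}^s\cap\mathbb{D}$. This proves (8).

Induction on $t$ now gives $\mathbb{G}^{mt}\subseteq\mathbb{C}_k^t$. Given $Y\in\mathbb{L}^{mt}$, multiply the off-diagonal entries of its row and column $0$ by $\zeta$. By Lemma 2.1(iii), the result $Z$ lies in $\mathbb{L}^{mt}$. Hence $(1-\varepsilon)Y+\varepsilon I=\widetilde Z\in\mathbb{C}_k^t$. The statement about graphs follows because $w(I)\ge0$. □

*Remark 3.1.* Unfolding (3) describes $\mathbb{L}^s$ with $O((2n)^s)$ positive semidefinite blocks of order $n+1$. Thus, for fixed $k$, $t$ and $\varepsilon$, a semidefinite program of polynomial size gives an upper bound on the maximum cut that is at most $w(\mathbb{C}_k^t)/(1-\varepsilon)$. The constant is large: our proof gives $m\le\exp\big((2/\varepsilon)^{O(k^2)}\big)$. ◇

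## 4 Integrality Gaps for Maximum Cut

### 4.1 Approximate Conditioning on the Positive Semidefinite Cone

Membership in $\mathbb{L}^s$ requires exact decompositions. We show that approximate ones suffice after a small shift towards $I$, provided that the discarded remainders are positive semidefinite. The estimates do not depend on $n$.

For a symmetric matrix $M$, let $d(M):=\max_jM_{jj}$, and let $M_{[q]}$ be $M$ with every diagonal entry replaced by $q$. Define

$$\gamma_s(M):=\inf\{q>0:\ M_{[q]}\in q\,\mathbb{L}^s\}.$$

This is the gauge of $\mathbb{L}^s-I$ at the off-diagonal part of $M$, so it is sublinear. For $s\ge1$, define $\gamma_{s,j}$ in the same way from the set $\operatorname{conv}\{X\in\mathbb{L}^{s-1}:X_{0j}\in\{\pm1\}\}$. Then $\gamma_s=\max_j\gamma_{s,j}$.

**Lemma 4.1.** *Let $M\succeq0$.*

*i. For $s\ge1$, $j\in[n]$ and $x\in\{\pm1\}$,*
$$\gamma_{s,j}(M^{j\to x})\le M_{00}+2\max\{0,\ \gamma_{s-1}(M)-M_{00}\}.$$

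*ii. For $s\ge0$, $\gamma_s(M)\le4^sd(M)$.*

*Proof.* For (i), let $q>\max\{M_{00},\gamma_{s-1}(M)\}$. The matrix

$$(M_{[q]})^{j\to x}+(q-M_{00})\,I^{j\to-x}$$

has constant diagonal $2q-M_{00}$ and the same off-diagonal entries as $M^{j\to x}$. By Lemma 2.1(ii), each summand is a positive multiple of a point of $\mathbb{L}^{s-1}$ with $(0,j)$ entry $\pm1$. Hence $\gamma_{s,j}(M^{j\to x})\le2q-M_{00}$.

For (ii), raise all diagonal entries of $M$ to $d(M)$. This settles the case $s=0$. For $s\ge1$, fix $j$ and put

$$v:=e_0-e_j,\qquad M_-:=\frac{Mvv^\top M}{v^\top Mv},\qquad M_+:=M-M_-,$$

with $M_-:=0$ if $Mv=0$. Both matrices are positive semidefinite, and $M_+v=0$. Since $M_{00}=M_{jj}$, we also have $M_-(e_0+e_j)=0$. Therefore $M_\pm=(M_\pm)^{j\to\pm1}$. By (i) and induction, $\gamma_{s,j}(M_\pm)\le2\cdot4^{s-1}d(M)$. Adding the two bounds proves (ii). □

A *$\delta$-system of depth $s$* is a family of matrices $Y_\sigma\succeq0$, indexed by all sequences $\sigma$ of at most $s$ pairs $(j,x)\in[n]\times\{\pm1\}$, with the following properties:

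- (S1) $(Y_\sigma)_{00}\le1$ and $d(Y_\sigma)\le(Y_\sigma)_{00}+\delta$.
- (S2) If $|\sigma|<s$ and $j\in[n]$, then $R:=Y_\sigma-Y_{\sigma,(j,1)}-Y_{\sigma,(j,-1)}$ satisfies $R\succeq0$ and $d(R)\le\delta$.
- (S3) If $|\sigma|<s$, then $(e_j-xe_0)^\top Y_{\sigma,(j,x)}(e_j-xe_0)\le\delta$ for all $j$ and $x$.

In the rest of this subsection and in the next one, the constants in $O(\cdot)$ depend only on $s$.

**Lemma 4.2.** *For $0<\delta\le1$, every $\delta$-system of depth $s$ satisfies $\gamma_s(Y_\emptyset)\le1+O(\sqrt\delta)$.*

*Proof.* Put $\beta:=\sqrt\delta$. We prove by induction on $h$ that

$$\gamma_h(Y_\sigma)\le(Y_\sigma)_{00}+O(\beta)\qquad\text{whenever }|\sigma|=s-h .$$

For $h=0$, this follows from (S1) and Lemma 4.1(ii).

For $h\ge1$, fix $j$ and $x$, and write $M:=Y_{\sigma,(j,x)}$ as the Gram matrix of vectors $y_0,\dots,y_n$. By (S3), $\|xy_0-y_j\|^2\le\delta$. For every vector $c$,

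$$c^\top M^{j\to x}c=\Big\|\sum_lc_ly_l+c_j(xy_0-y_j)\Big\|^2\le(1+\beta)\,c^\top Mc+(1+\beta^{-1})\,\delta c_j^2 .$$

Thus

$$R':=(1+\beta)M+(1+\beta^{-1})\,\delta\,e_je_j^\top-M^{j\to x}\succeq0,$$

and (S1) gives $d(R')\le5\beta$. Gauges ignore the diagonal. Sublinearity, Lemma 4.1 and the induction hypothesis therefore give

$$(1+\beta)\,\gamma_{h,j}(M)\le\gamma_{h,j}(M^{j\to x})+\gamma_{h,j}(R')\le M_{00}+O(\beta).$$

Sum this over $x=\pm1$, and add the bound $\gamma_{h,j}(R)\le4^h\delta$ for the remainder in (S2). Since $R_{00}\ge0$, we obtain $\gamma_{h,j}(Y_\sigma)\le(Y_\sigma)_{00}+O(\beta)$. Maximizing over $j$ completes the induction. □

### 4.2 Conditioning the Khot–Vishnoi Vectors

Let $N\ge2$ be a power of two. View $\{\pm1\}^N$ as a group under coordinatewise multiplication, with inner product $u\cdot v:=u^\top v/N$. The rows of the Sylvester–Hadamard matrix form a subgroup $H$ of order $N$, and every coset of $H$ is an orthonormal basis.

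Following [20], we identify $[n]$ with the set of pairs $(A,f)$, where $A$ is a coset and $f:A\to\{\pm1\}$. For an even integer $p\ge2$, put

$$\hat u:=(u/\sqrt N)^{\otimes p},\qquad y_{(A,f)}:=\frac1{\sqrt N}\sum_{u\in A}f(u)\,\hat u,\qquad y_0:=0 .$$

Then $\langle\hat u,\hat v\rangle=(u\cdot v)^p$, and $y_j$ is a unit vector for $j\ne0$. Let $Y^{(p)}\in\mathbb{E}$ be the Gram matrix of the vectors $y_j$, with its $(0,0)$ entry changed to $1$.

We average over widely separated powers $p$, so that any few cosets form well-separated clusters for most $p$. This multiscale clustering idea comes from [19, 28], where it yields local distributions; see also [18] for approximate Lasserre solutions. Here we use it to construct conditional positive semidefinite matrices on the whole vertex set.

**Proposition 4.3.** *For every $s$ and $\varepsilon\in(0,1)$, there is a finite set $\Pi$ of positive even integers such that, for every $N$, the average $Y$ of the matrices $Y^{(p)}$, $p\in\Pi$, satisfies $(1-\varepsilon)Y+\varepsilon I\in\mathbb{L}^s$.*

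*Proof.* Let $\delta>0$ be small, with $1/\delta$ an even integer, and take

$$\Pi:=\{\delta^{-2i}:\ i=1,\dots,1/\delta\}.$$

We construct an $O(\delta)$-system of depth $s$ with $Y_\emptyset=Y$. For small enough $\delta$, Lemma 4.2 then gives $\gamma_s(Y)\le1/(1-\varepsilon)$, which is the assertion.

*Step 1: the geometry of cosets.* Fix $p\in\Pi$. For cosets $A$ and $B$, put

$$c(A,B):=\max_{v\in B}|u\cdot v|,$$

where $u\in A$. This does not depend on $u$, because multiplication by an element of $H$ is an isometry that preserves $B$. In particular, $c$ is symmetric.

Since $\sum_{v\in B}(u\cdot v)^2=1$, every $v$ other than one fixed maximizer has $(u\cdot v)^2\le1/2$. These $v$ contribute at most $2^{1-p/2}\le\delta$ to $\sum_{v\in B}(u\cdot v)^p$. Define $m_j(u):=\sqrt N\langle y_j,\hat u\rangle$. For $j=(B,f)$ and $u\in A$, we have $m_j(u)=\sum_{v\in B}f(v)(u\cdot v)^p$, and hence

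$$\sum_{v\in B}(u\cdot v)^p\le c(A,B)^p+\delta,\qquad\big|\,|m_j(u)|-c(A,B)^p\big|\le\delta .\tag{9}$$

Call two cosets $A,A'$ *near* if $c(A,A')^p\ge1-\delta$, and *far* if $c(A,A')^p<\delta^5$. We need two facts.

(F1) If $A$ and $A'$ are far, no coset $B$ has both $c(A,B)^p\ge\delta$ and $c(A',B)^p\ge\delta$.

To see this, suppose otherwise and put $c_0:=\delta^{1/p}$, which is at least $7/8$ for small $\delta$. Given $v\in B$, there are $u\in A$ and $u'\in A'$ with $|u\cdot v|,|u'\cdot v|\ge c_0$. Then $|u\cdot u'|\ge2c_0^2-1\ge c_0^5$, so $A$ and $A'$ are not far.

(F2) A given pair of cosets is neither near nor far for at most one $p\in\Pi$.

Indeed, such a $p$ satisfies $\delta<p\ln(1/c(A,A'))\le5\ln(1/\delta)$. Consecutive elements of $\Pi$ have ratio $\delta^{-2}>5\ln(1/\delta)/\delta$.

*Step 2: conditioning for one power.* Say that $p$ *separates* a sequence $j_1,\dots,j_r\in[n]$, with $r\le s$, if any two of its cosets are near or far. Process such a sequence in order. The coset of the current vertex becomes a *center* if it is far from all earlier centers. Otherwise it is near one of them. For each new center $A_i$, draw $u_i\in A_i$ and $\xi_i\in\{\pm1\}$ uniformly and independently.

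Let $P_i:=\sum_{u\in A_i}\hat u\hat u^\top$. The centers are pairwise far. By (9), the Gram matrix of all the vectors $\hat u$, $u\in\bigcup_iA_i$, has nonnegative entries and row sums at most $1+2s\delta$. Its nonzero eigenvalues are those of $\sum_iP_i$. Therefore

$$Q:=I-\lambda\sum_iP_i\succeq0,\qquad\text{where }\lambda:=(1+2s\delta)^{-1}.$$

Define a random matrix $W\succeq0$ by

$$\mu_0:=1,\qquad\mu_j:=\sqrt\lambda\sum_i\xi_i\,m_j(u_i)\quad(j\ne0),\qquad W_{jl}:=\mu_j\mu_l+\langle y_j,Qy_l\rangle .$$

For the empty sequence, $W=Y^{(p)}$. We always have $W_{00}=1$ and $W_{0j}=\mu_j$.

The matrices $W$ form a martingale along the sequence. If no center is added, $W$ does not change. If $A_i$ is added, then $\mathbf{E}\xi_i=0$ and

$$\mathbf{E}\big[m_j(u_i)m_l(u_i)\big]=\langle y_j,P_iy_l\rangle .\tag{10}$$

So the expected change in $\mu_j\mu_l$ cancels the change in $\langle y_j,Qy_l\rangle$.

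Next let $j=(B,f)$, and put $\kappa:=\max_ic(A_i,B)^p$, with $\kappa:=0$ if there are no centers. By (F1), at most one center has $c(A_i,B)^p\ge\delta$. Hence (9) and (10) give, for every outcome,

$$\mu_j^2=\kappa^2+O(\delta),\qquad\lambda\sum_i\langle y_j,P_iy_j\rangle=\kappa^2+O(\delta).$$

It follows that

$$W_{jj}=1+O(\delta)\qquad\text{for all }j.\tag{11}$$

If $j$ is the vertex just processed, then $\kappa\ge1-\delta$, so $|\mu_j|=1+O(\delta)$. We record $x:=\operatorname{sign}\mu_j$ as the *answer* at this step. It satisfies

$$(e_j-xe_0)^\top W(e_j-xe_0)=W_{jj}+1-2|\mu_j|=O(\delta).\tag{12}$$

*Step 3: averaging over powers.* For $\sigma=((j_1,x_1),\dots,(j_r,x_r))$, define

$$Y_\sigma:=\delta\sum_p\mathbf{E}\big[W\,\mathbf 1\{\text{the answers are }x_1,\dots,x_r\}\big].$$

The sum is over the powers $p\in\Pi$ that separate $j_1,\dots,j_r$, and $W$ is the matrix for $p$ after the last step. Then $Y_\emptyset=Y$. Properties (S1) and (S3) follow from (11) and (12), with $O(\delta)$ in place of $\delta$.

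For (S2), append a vertex $j$. By the martingale property, a power that separates the longer sequence contributes nothing to the remainder $R$. So $R$ is the sum of those terms of $Y_\sigma$ whose powers cease to separate. By (F2), there are at most $s$ of them. Each is positive semidefinite and has diagonal $O(\delta)$ by (11). This proves (S2). □

### 4.3 Closures of Bounded Rank

We now define the graph. It is the reduction of Khot, Kindler, Mossel and O'Donnell [17] applied to the unique game of [20]. A *$\theta$-correlated copy* of a sign vector is obtained by flipping each coordinate independently with probability $(1-\theta)/2$.

Fix $\rho\in(-1,0)$ and $\theta\in(0,1)$. For $v\in\{\pm1\}^N$ and $f\in\{\pm1\}^H$, let $[v,f]$ denote the vertex $(vH,\ vh\mapsto f(h))$. Sample an edge as follows.

1. Draw a uniform $u\in\{\pm1\}^N$ and two independent $\theta$-correlated copies $v,v'$ of it.
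2. Independently, draw a uniform $f\in\{\pm1\}^H$ and a $\rho$-correlated copy $f'$.
3. Output the pair $[v,f]$, $[v',f']$.

The weight of an edge is its probability. Loops contribute nothing to $w(X)$ and are deleted, and vertex $0$ is isolated.

The bound on the maximum cut of this graph is due to [17, 20]. We include its short derivation from the Majority Is Stablest theorem [24], in the following form given in [17]. For $G:\{\pm1\}^H\to[-1,1]$ with Fourier coefficients $\widehat G(S)$, let

$$\operatorname{Inf}_h^{D}(G):=\sum_{S\ni h,\ |S|\le D}\widehat G(S)^2 .$$

For every $\rho\in(-1,0)$ and $\varepsilon>0$, there are $D$ and $\tau>0$, independent of $N$, such that

$$\max_h\operatorname{Inf}^D_h(G)\le\tau\quad\Longrightarrow\quad\frac{1-\mathbf{E}[G(f)G(f')]}2\le\frac{\arccos\rho}\pi+\frac\varepsilon2 .\tag{13}$$

**Lemma 4.4.** *Fix $\rho\in(-1,0)$, $\theta\in(0,1)$ and $\varepsilon>0$.*

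*i. For every even $p\ge2$, $w(Y^{(p)})\ge(1-\rho\,\theta^{2p})/2$.*

*ii. For all sufficiently large $N$, $w(\mathbb{P})\le\arccos(\rho)/\pi+\varepsilon$.*

*Proof.* The mean of $f(h)f'(h')$ is $\rho$ if $h=h'$, and $0$ otherwise. Also $\mathbf{E}[v\cdot v']=\theta^2$. By Jensen's inequality and $\rho<0$,

$$\mathbf{E}\langle y_{[v,f]},y_{[v',f']}\rangle=\rho\,\mathbf{E}(v\cdot v')^p\le\rho\,\theta^{2p}.$$

This proves (i).

For (ii), let $x\in\{\pm1\}^{n+1}$, and put $F_v(f):=x_{[v,f]}$ and $G_u:=\mathbf{E}[F_v\mid u]$. The weight of the cut $x$ is $\frac12\big(1-\mathbf{E}[G_u(f)G_u(f')]\big)$.

Let $\psi(v)\in[0,1]$ be the value of $\operatorname{Inf}^D_h(F_v)$ when $h$ is the identity of $H$. By the definition of $[v,f]$, we have $\operatorname{Inf}_h^D(F_v)=\psi(vh)$ for all $h$. These influences sum to at most $D$, so $\mathbf{E}\psi\le D/N$.

Write $T_\theta\psi(u):=\mathbf{E}[\psi(v)\mid u]$. By convexity, $\operatorname{Inf}_h^D(G_u)\le T_\theta\psi(uh)$. The hypercontractive inequality $\|T_\theta\psi\|_2\le\|\psi\|_{1+\theta^2}$ [25, Chapter 9] and a union bound give

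$$\Pr_u\Big[\max_h\operatorname{Inf}_h^D(G_u)>\tau\Big]\le N\tau^{-2}\|T_\theta\psi\|_2^2\le N\tau^{-2}(D/N)^{2/(1+\theta^2)}.$$

Since $\theta<1$, this is at most $\varepsilon/2$ for large $N$, uniformly in $x$. For all other $u$, apply (13) to $G_u$. □

We can now prove the main result.

**Theorem 4.5.** *Fix $k\ge2$ and $t\ge0$. For every $\rho\in(-1,0)$ and $\varepsilon\in(0,1)$, there is a graph of total weight at most one with*

$$w(\mathbb{P})\le\frac{\arccos\rho}{\pi}+\varepsilon\qquad\text{and}\qquad w(\mathbb{C}_k^t)\ge(1-\varepsilon)^3\,\frac{1-\rho}2 .$$

*Consequently, the infimum of $w(\mathbb{P})/w(\mathbb{C}_k^t)$ over all $n$ and all nonzero graphs is $\alpha_{\rm GW}$.*

*Proof.* Take $m=m(k,\varepsilon)$ from Theorem 3.3, and take $\Pi$ from Proposition 4.3 with $s=mt$. Choose $\theta<1$ such that $\theta^{2p}\ge1-\varepsilon$ for all $p\in\Pi$. Finally choose $N$ large enough for Lemma 4.4(ii). This order of choices is possible because neither $m$ nor $\Pi$ depends on $N$.

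By Lemma 4.4(i), the matrix $Y$ of Proposition 4.3 has $w(Y)\ge(1-\varepsilon)(1-\rho)/2$. Hence

$$w(\mathbb{C}_k^t)\ge(1-\varepsilon)\,w(\mathbb{L}^{mt})\ge(1-\varepsilon)^2\,w(Y)\ge(1-\varepsilon)^3\,\frac{1-\rho}2 .$$

Taking $\rho$ to be the minimizer in the definition of $\alpha_{\rm GW}$ and letting $\varepsilon\to0$ shows that the infimum is at most $\alpha_{\rm GW}$. The reverse inequality follows from $\mathbb{C}_k^t\subseteq\mathbb{E}$ and the bound $w(\mathbb{P})\ge\alpha_{\rm GW}\,w(\mathbb{E})$ of [15]. □

### 4.4 Closures of Linear Rank

Theorem 3.3 loses only a constant factor in the number of rounds. It therefore also transfers sum-of-squares lower bounds of linear degree.

A *pseudo-expectation of degree $D$* is a linear functional $\widetilde{\mathbf{E}}$ on the functions of degree at most $D$ on $\{\pm1\}^\nu$ such that $\widetilde{\mathbf{E}}1=1$, and $\widetilde{\mathbf{E}}q^2\ge0$ whenever $\deg q\le D/2$.

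**Lemma 4.6.** *Let $\widetilde{\mathbf{E}}$ have degree at least $6s+6$. Let $z_0=1,z_1,\dots,z_n$ be $\pm1$-valued functions of degree at most three. Then $\widetilde{\mathbf{E}}[zz^\top]\in\mathbb{L}^s$.*

*Proof.* Let $\chi$ be a product of $r\le s$ factors of the form $(1\pm z_j)/2$, and put $M_\chi:=\widetilde{\mathbf{E}}[\chi zz^\top]$. This matrix has constant diagonal, and it is positive semidefinite because $\chi=\chi^2$. For $r<s$ and $j\in[n]$,

$$M_\chi=M_{\chi(1+z_j)/2}+M_{\chi(1-z_j)/2}.$$

The $(0,j)$ entries of the two summands are plus and minus their respective diagonal values. Downward induction on $r$ shows that $M_\chi$ is a nonnegative multiple of a point of $\mathbb{L}^{s-r}$. □

We use the theorem of Grigoriev [16] and Schoenebeck [29] in the following form. For every $\varepsilon>0$, there are $\Delta,c>0$ such that, for all large $\nu$, some system of $M\le\Delta\nu$ equations $x_ix_jx_l=b_{ijl}\in\{\pm1\}$, each on three distinct variables out of $\nu$, has two properties:

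- no assignment satisfies more than $(1/2+\varepsilon)M$ equations;
- some pseudo-expectation of degree at least $c\nu$ has $\widetilde{\mathbf{E}}[x_ix_jx_l]=b_{ijl}$ for every equation.

Transferring such bounds to maximum cut by gadgets is standard; see, for example, [6]. We use a simple gadget and do not optimize the constant.

**Theorem 4.7.** *For every $k\ge2$, there is $c_k>0$ such that, for all large $n$, some nonzero graph on $n+1$ vertices satisfies*

$$w(\mathbb{C}_k^t)\ge1.04\,w(\mathbb{P})\qquad\text{for all }t\le c_kn .$$

*Hence, for fixed $k$, the least $t$ with $\mathbb{C}_k^t=\mathbb{P}$ is $\Theta(n)$. The split rank of the elliptope is also $\Theta(n)$.*

*Proof.* Take a system as above with small $\varepsilon$. Use vertex $0$ and one vertex for each variable. Add one new vertex for each equation with right-hand side $-1$, and two for each equation with right-hand side $+1$.

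For a given equation, let $\beta$ be the vector that equals $1$ on vertex $0$ and on the three variables, $2$ on the new vertices, and $0$ elsewhere. Add weight $\beta_u\beta_v$ to each pair $\{u,v\}$. The equation then contributes

$$9-\tfrac14\beta^\top X\beta\qquad\text{or}\qquad16-\tfrac14\beta^\top X\beta$$

to $w(X)$, according to whether its right-hand side is $-1$ or $+1$. Let $K$ be the sum of these constants $9$ and $16$. The all-ones assignment shows that at most $(1/2+\varepsilon)M$ equations have right-hand side $+1$. Thus $K\le(25/2+7\varepsilon)M$.

Normalize cuts by $x_0=1$. The sum $1+x_i+x_j+x_l$ lies in $\{\pm2\}$ if $x_ix_jx_l=-1$, and in $\{0,4\}$ otherwise. The minimum of $(\beta^\top x)^2$ over the signs of the new vertices is therefore $2-2b_{ijl}x_ix_jx_l$. It is $0$ for a satisfied equation and $4$ for a violated one. Consequently,

$$w(\mathbb{P})\le K-(1/2-\varepsilon)M\le\big(24/25+O(\varepsilon)\big)K .$$

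Assign to each variable vertex its variable, and to each new vertex its optimal sign, as a function of the three variables of its equation. Lemma 4.6 gives $Y\in\mathbb{L}^s$ with $s=\lfloor c\nu/6\rfloor-1$ and $\beta^\top Y\beta=0$ for every equation. So $w(Y)=K$. By Theorem 3.3, $w(\mathbb{C}_k^t)\ge(1-\varepsilon)K$ whenever $t\le s/m(k,\varepsilon)$. Since $25/24>1.04$, a sufficiently small fixed $\varepsilon$ gives the stated gap.

The graph has at most $1+(1+2\Delta)\nu$ vertices. To reach a given $n$, take $\nu=\lfloor n/(1+2\Delta)\rfloor$ and add isolated vertices, assigning them the constant function $1$.

Finally, $t$ rounds of split cuts give a set between $\mathbb{C}_2^t$ and $\mathbb{L}^t$, and $\mathbb{L}^n=\mathbb{P}$. Together with (5), this proves both statements about rank. □

*Remark 4.1.* Theorem 3.3 fails for $\varepsilon=0$. When $n+1$ is odd, the gap inequality $\mathbf 1^\top X\mathbf 1\ge1$ holds on $\mathbb{C}_2^1$. However, Laurent [21] gives a pseudo-expectation of degree linear in $n$ with $\widetilde{\mathbf{E}}(x_0+\dots+x_n)^2=0$. By Lemma 4.6 with $z_j=x_0x_j$, the inequality fails on $\mathbb{L}^s$ for some $s=\Omega(n)$. ◇

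## 5 Conclusion

On the elliptope, valid disjunctions of bounded complexity are no stronger than disjunctions on single variables, up to an arbitrarily small fixed contraction and a constant factor in the number of rounds. No fixed number of rounds improves the Goemans–Williamson ratio. This holds for the exact convex hulls of the disjunctions, and hence for all their linear or conic relaxations. These are worst-case statements, and they do not limit the usefulness of the cuts on particular instances.

Three questions remain open here. We do not know whether the ratio $\alpha_{\rm GW}$ itself survives $n^{\Omega(1)}$ rounds; by Theorem 3.3, it suffices to decide this for the closures $\mathbb{L}^s$. We also do not know whether $m(k,\varepsilon)$ can be made polynomial in $k$ and $1/\varepsilon$. Finally, our results do not cover disjunctions whose validity relies on the equation $X=xx^\top$, such as those obtained by spatial branching with secant inequalities.

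## References

[1] P. Austrin and J. Håstad. Randomly supported independence and resistance. *SIAM Journal on Computing*, 40(1):1–27, 2011.

[2] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114, 2008.

[3] E. Balas, S. Ceria, and G. Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0-1 programs. *Mathematical Programming*, 58:295–324, 1993.

[4] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.

[5] D. Bienstock and M. Zuckerberg. Approximate fixed-rank closures of covering problems. *Mathematical Programming*, 105:9–27, 2006.

[6] G. Braun, S. Pokutta, and A. Roy. Strong reductions for extended formulations. arXiv:1512.04932, 2015.

[7] A. Caprara and A. N. Letchford. On the separation of split cuts and related inequalities. *Mathematical Programming*, 94:279–294, 2003.

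[8] M. Çezik and G. Iyengar. Cuts for mixed 0-1 conic programming. *Mathematical Programming*, 104(1):179–202, 2005.

[9] S. Dash and Y. Dubey. On polytopes with linear rank with respect to generalizations of the split closure. arXiv:2110.04344, 2021.

[10] A. De, E. Mossel, and J. Neeman. Majority is stablest: Discrete and SoS. In *Proceedings of STOC*, 2013.

[11] F. de Meijer and R. Sotirov. The Chvátal–Gomory procedure for integer SDPs with applications in combinatorial optimization. arXiv:2201.10224, 2022.

[12] I. Diakonikolas, P. Raghavendra, R. A. Servedio, and L.-Y. Tan. Average sensitivity and noise sensitivity of polynomial threshold functions. arXiv:0909.5011, 2009. Journal version in *SIAM Journal on Computing*, 43(1), 2014.

[13] F. Eisenbrand, S. Fiorini, L. Rohwedder, and J. Wei. Polyhedral extended formulations that approximate the Gomory closure for packing problems. arXiv:2607.09222, 2026.

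[14] N. Fleming, M. Göös, R. Impagliazzo, T. Pitassi, R. Robere, L.-Y. Tan, and A. Wigderson. On the power and limitations of branch and cut. arXiv:2102.05019, 2021.

[15] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42(6):1115–1145, 1995.

[16] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259:613–622, 2001.

[17] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37(1):319–357, 2007.

[18] S. Khot, P. Popat, and R. Saket. Approximate Lasserre integrality gap for unique games. In *Proceedings of APPROX*, 2010.

[19] S. Khot and R. Saket. SDP integrality gaps with local $\ell_1$-embeddability. In *Proceedings of FOCS*, 2009.

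[20] S. Khot and N. K. Vishnoi. The unique games conjecture, integrality gap for cut problems and embeddability of negative-type metrics into $\ell_1$. *Journal of the ACM*, 62(1), 2015.

[21] M. Laurent. Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. *Mathematics of Operations Research*, 28(4):871–883, 2003.

[22] M. Laurent and S. Poljak. Gap inequalities for the cut polytope. *European Journal of Combinatorics*, 17:233–254, 1996.

[23] M. Mastrolilli. High degree sum of squares proofs, Bienstock–Zuckerberg hierarchy and Chvátal–Gomory cuts. arXiv:1709.07966, 2017.

[24] E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics*, 171(1):295–341, 2010.

[25] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[26] OpenAI. A direct proof of optimal Max-Cut hardness. Preprint, github.com/openai/math, September 2026.

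[27] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

[28] P. Raghavendra and D. Steurer. Integrality gaps for strong SDP relaxations of unique games. In *Proceedings of FOCS*, 2009.

[29] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In *Proceedings of FOCS*, 2008.

[30] M. Singh and K. Talwar. Improving integrality gaps via Chvátal–Gomory rounding. In *Proceedings of APPROX*, 2010.

[31] S. Yıldız and F. Kılınç-Karzan. Low-complexity relaxations and convex hulls of disjunctions on the positive semidefinite cone and general regular cones. Preprint, April 2016.
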